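\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ce}{c_{\mathsf{e}}}
\newcommand{\cd}{c_{\mathsf{d}}}
\newcommand{\Cd}{C_{\mathsf{d}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Single-Letter Characterization of the Entanglement-Assisted Mismatched Distortion-Rate Function}
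\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lapidoth's mismatched distortion-rate problem, a decoder commits to a code and a selfish encoder picks the message it prefers. We solve this problem when the two parties share an entangled state, for every memoryless source, all finite alphabets, every pair of cost functions and every positive rate. The source, the message and the output remain classical. The solution is a single-letter formula with no auxiliary random variable: the decoder does as well as with a trusted mediator who runs a test channel of mutual information at most the rate. At block length $n$, a state of local dimension $N$ suffices as soon as $N/n\to\infty$, that is, barely more than $\log_2 n$ ebits. This threshold is sharp. If $N/n\to0$, then for almost every encoder cost function the limit equals the unassisted function, which we do not determine. In a family of ternary examples, crossing the threshold divides the required rate by an arbitrarily large factor. The main step is a revelation principle under a rate constraint, obtained by testing a quantum fingerprint of the selected codeword.
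\end{abstract}

\section{Introduction}

Lapidoth \cite{Lapidoth97} asked how small the distortion of a lossy code can be when the encoder selects codewords according to another cost function. This is a game in which the decoder moves first. It announces how messages will be interpreted, and the encoder replies with the message that suits it best. When the two costs coincide, the answer is Shannon's distortion-rate function \cite{Shannon59}.

Without a rate constraint, mechanism design provides the answer. By the revelation principle \cite{Myerson82}, the decoder may ask for the source sequence and pass the report through a test channel $\QQ_{V|U}$. The quotas of Jackson and Sonnenschein \cite{JS07} then leave the encoder only the lies that preserve the source distribution. Such a report costs $H(U)$ bits per symbol, whereas an obedient encoder could simulate the test channel with $I(U;V)$ bits. A selfish encoder cannot be trusted with the simulation: it scans the codebook and takes its favorite codeword instead of a random one.

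Le Treust and Tomala \cite{LT25} identify this failure of the revelation principle as the obstacle created by limited communication. Lapidoth's random coding bound was improved by Kanabar and Scarlett \cite{KS24}, a single-letter lower bound appears in \cite{LT24}, and the subject is surveyed in \cite{SGSM20}. The preprint \cite{LT25} announces that the convex envelope of Lapidoth's bound is exact. Nothing below depends on that claim.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick]
\draw (0,0.5) circle (0.5) node {$\PP_U$};
\draw[->] (0.5,0.5) -- node[above] {$U^n$} (1.5,0.5);
\draw (1.5,0) rectangle (2.5,1); \node at (2,0.5) {$\sigma$};
\draw[->] (2.5,0.5) -- node[above] {$\lfloor n\sR\rfloor$ classical bits} (6.5,0.5);
\draw (6.5,0) rectangle (7.5,1); \node at (7,0.5) {$\tau$};
\draw[->] (7.5,0.5) -- node[above] {$V^n$} (8.5,0.5);
\node (s) at (4.5,-0.7) {$\omega$ on $\C^N\otimes\C^N$};
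\draw[dashed,->] (s) -| (2,0);
\draw[dashed,->] (s) -| (7,0);
\end{tikzpicture}
\caption{The state $\omega$ is shared before the source is drawn.}
\label{fig:model}
\end{figure}

We show that a vanishing rate of shared entanglement removes the obstacle. In the model of Fig.~\ref{fig:model}, the decoder can enforce any test channel at any rate above $I(U;V)$, with $\log_2 n+O(1)$ ebits for a fixed accuracy (Theorem~\ref{theo:revelation}). This gives a single-letter formula for all finite alphabets, all costs and all positive rates, and no larger amount of entanglement improves on it (Theorem~\ref{theo:main}). If the dimension is $o(n)$, entanglement is asymptotically useless for almost every encoder cost (Theorem~\ref{theo:threshold}). The gain is due to incentives alone, since entanglement does not help when the two costs coincide.

The decoder receives a codeword index and checks that its half of the state has collapsed to a fingerprint of this codeword. The encoder chooses its measurement but not the outcome, and it cannot change the average state of the decoder. We design the fingerprints so that the honest codewords reproduce this average state, while the fingerprints of all dishonest codewords lie close to one small subspace.

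The closest earlier work is by Rubinstein and Zhou \cite{RZ23}, who showed that quantum messages shorten incentive compatible auctions, and gave an example where a shared EPR pair helps. The idea of encoding a strategic agent's lottery in amplitudes and checking it is theirs. Their general protocol occasionally requests a full description of the lottery and relies on exponentially large fines. Here the message is classical and has fixed length, there are no payments, and the rate is the mutual information. Kerenidis and Zhang \cite{KZ11} replace the mediator of a correlated equilibrium by quantum communication, and Bennett et al.\ \cite{BSST02} showed that entanglement yields a single-letter capacity for quantum channels. Our construction borrows steering \cite{HJW93}, quantum fingerprints \cite{BCWW01}, soft covering with likelihood weights \cite{Cuff13} and Newman's subsampling \cite{Newman91}.

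\section{System Model}

The sets $\mc U$ and $\mc V$ are finite. The source is i.i.d.\ with distribution $\PP_U$, which has full support without loss of generality. The cost functions $\ce,\cd:\mc U\times\mc V\to\mathbb R$ of the encoder and the decoder are bounded in absolute value by $\bar c$. For a distribution $\QQ$ on $\mc U\times\mc V$, the expected costs are written $\ce(\QQ)$ and $\cd(\QQ)$. Distances between distributions are in $\ell_1$ norm, and $\log$ is in base $2$. A \emph{measurement} on $\C^N$ is a finite family of positive semidefinite matrices that sum to $\Id$.

\begin{definition}\label{def:code}
Let $\sR>0$, $n,N\in\N^\star$ and $\mc M=\{1,\ldots,2^{\lfloor n\sR\rfloor}\}$. A decoding strategy $\tau$ consists of a density matrix $\omega$ on $\C^N\otimes\C^N$ and of a measurement $(B^m_{v^n})_{v^n\in\mc V^n}$ for each $m\in\mc M$. An encoding strategy $\sigma$ consists of a measurement $(A^{u^n}_m)_{m\in\mc M}$ for each $u^n\in\mc U^n$. They induce
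\begin{align}
\PP^{\sigma,\tau}(u^n,m,v^n)=\PP_U^{\otimes n}(u^n)\,\tr\big[\omega\,(A^{u^n}_m\otimes B^m_{v^n})\big],
\qquad
\QQ^{\sigma,\tau}=\frac1n\sum_{t=1}^n\PP^{\sigma,\tau}_{U_tV_t}.
\end{align}
\end{definition}

\begin{definition}
The best responses of the encoder, and the optimal cost of the decoder when ties are broken against it, are
\begin{align}
\mathsf{BR}(\tau)=\argmin_\sigma\ \ce(\QQ^{\sigma,\tau}),
\qquad
\Cd^{n,N}(\sR)=\inf_\tau\ \max_{\sigma\in\mathsf{BR}(\tau)}\cd(\QQ^{\sigma,\tau}).
\end{align}
\end{definition}

A state can be embedded in a larger space, so $\Cd^{n,N}(\sR)$ is nonincreasing in $N$. For $N=1$, measurements are probability distributions and we recover the model of \cite{LT25}. By subadditivity \cite[Lemma~4]{LT24}, the unassisted function satisfies
\begin{align}
\Cd^\star(\sR)=\lim_{n\to\infty}\Cd^{n,1}(\sR)=\inf_n \Cd^{n,1}(\sR).\label{eq:classical}
\end{align}

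\begin{definition}
Let $\mathbb Q(\sR)$ be the set of distributions $\QQ$ on $\mc U\times\mc V$ with marginal $\PP_U$ and $I_\QQ(U;V)\le\sR$. Let $\Pi$ be the polytope of distributions on $\mc U\times\mc U$ whose two marginals equal $\PP_U$. For $\pi\in\Pi$, set
\begin{align}
(\pi*\QQ)(u,v)=\sum_{u'}\pi(u,u')\,\QQ(v|u').
\end{align}
The \emph{deviations} from $\QQ$ and the \emph{optimal deviations} are
\begin{align}
\mathbb D(\QQ)=\{\pi*\QQ:\ \pi\in\Pi\},
\qquad
\mathbb P(\QQ)=\argmin_{\widetilde\QQ\in\mathbb D(\QQ)}\ce(\widetilde\QQ).
\end{align}
The distribution $\QQ$ is \emph{incentive compatible} if $\QQ\in\mathbb P(\QQ)$.
\end{definition}

The distribution $\pi*\QQ$ arises when the encoder observes $u$ and reports $u'$ to a mediator who runs $\QQ_{V|U}$. The set $\mathbb D(\QQ)$ is a polytope that contains $\QQ$ and the product $\PP_U\QQ_V$. Incentive compatibility amounts to finitely many linear inequalities, one for each vertex of $\Pi$. It is the cyclical monotonicity of Rochet \cite{Rochet87}.

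\begin{theorem}\label{theo:main}
Let $\sR>0$ and
\begin{align}
C(\sR)=\inf_{\QQ\in\mathbb Q(\sR)}\ \max_{\widetilde\QQ\in\mathbb P(\QQ)}\cd(\widetilde\QQ).\label{eq:C}
\end{align}
\begin{enumerate}
\item For all $n$ and $N$, we have $\Cd^{n,N}(\sR)\ge C(\sR)$.
\item If $N_n/n\to\infty$, then $\Cd^{n,N_n}(\sR)\to C(\sR)$.
\item If no two rows $\ce(u,\cdot)$ and $\ce(u',\cdot)$, $u\ne u'$, differ by a constant, then $C(\sR)$ is the value of a convex program:
\begin{align}
C(\sR)=\min\big\{\cd(\QQ):\ \QQ\in\mathbb Q(\sR),\ \QQ\text{ is incentive compatible}\big\}.\label{eq:convex}
\end{align}
\end{enumerate}
\end{theorem}

Achievability rests on the following revelation principle, in which the cost functions play no role.

\begin{theorem}\label{theo:revelation}
Let $\QQ$ have marginal $\PP_U$, let $\sR>I_\QQ(U;V)$ and $\varepsilon\in(0,1)$. There exists $K\in\N^\star$ such that, for all large $n$, some decoding strategy $\tau$ of rate $\sR$, with a maximally entangled state of local dimension $N=Kn$, satisfies:
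\begin{enumerate}
\item[(a)] for every $\sigma$, $\ \dist\big(\QQ^{\sigma,\tau},\mathbb D(\QQ)\big)\le\varepsilon$;
\item[(b)] for every $\widetilde\QQ\in\mathbb D(\QQ)$, there is $\sigma$ with $\|\QQ^{\sigma,\tau}-\widetilde\QQ\|\le\varepsilon$.
\end{enumerate}
\end{theorem}

A sublinear dimension does not suffice. Denote by $C^\star_\theta(\sR)$ the unassisted function \eqref{eq:classical} when the encoder cost is replaced by $\ce+\theta\cd$.

\begin{theorem}\label{theo:threshold}
Let $\sR>0$ and $N_n/n\to0$. For every $\theta>0$,
\begin{align}
C^\star_\theta(\sR)\le\liminf_n \Cd^{n,N_n}(\sR)\le\limsup_n \Cd^{n,N_n}(\sR)\le \Cd^\star(\sR).\label{eq:sandwich}
\end{align}
Given $(\PP_U,\cd,\sR)$, for Lebesgue-almost every $\ce$ we have $\Cd^{n,N_n}(\sR)\to \Cd^\star(\sR)$.
\end{theorem}

The two regimes can be far apart. Take $\mc U=\mc V=\{1,2,3\}$, $p\in(0,\frac13]$ and
\begin{align}
\PP_U=(p,p,1-2p),\qquad
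\cd(u,v)=\frac{\one\{u\ne v\}}{3\,\PP_U(u)},\qquad
\big(\ce(u,v)\big)_{u,v}=\begin{pmatrix}0&1&-1\\1&0&-1\\0&0&0\end{pmatrix}.\label{eq:example}
\end{align}
Let $\QQ^\star$ be the distribution in which $V=U$ when $U\in\{1,2\}$, and $V$ is uniform when $U=3$.

\begin{proposition}\label{prop:example}
In \eqref{eq:example}, we have $\Cd^{n,N}(\sR)\ge\frac29$ for all $n$, $N$ and $\sR$.
\begin{enumerate}
\item If $N_n/n\to\infty$ and $\sR\ge I_{\QQ^\star}(U;V)$, then $\Cd^{n,N_n}(\sR)\to\frac29$.
\item If $N_n/n\to0$ and $\sR<H(U)$, then $\liminf_n \Cd^{n,N_n}(\sR)>\frac29$.
\end{enumerate}
The ratio $H(U)/I_{\QQ^\star}(U;V)$ tends to infinity as $p\to0$.
\end{proposition}

For $p=\frac13$, the source is uniform and $\cd$ is the Hamming distortion. The cost $\frac29$ requires at least $\log3\approx1.585$ bits per symbol without entanglement. With entanglement, $\frac53\log3-\frac{16}9\approx0.864$ bits are enough.

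Theorem~\ref{theo:main} also shows that a small mismatch can be entirely free. Let $D(\sR)=\min_{\QQ\in\mathbb Q(\sR)}\cd(\QQ)$ be Shannon's function.

\begin{corollary}\label{coro:shannon}
Suppose that $D(\sR)$ is attained by a test channel of the usual form $\QQ(v|u)=\QQ_V(v)2^{-\beta\cd(u,v)}/Z(u)$ with $0<\beta<\infty$, and that its rows are pairwise distinct. Then $C(\sR)=D(\sR)$ for all $\ce$ in a neighborhood of $\cd$.
\end{corollary}

\section{Converse Proof of Theorem~\ref{theo:main}}\label{sec:converse}

The converse combines two classical arguments. We check that they survive entanglement.

\begin{lemma}\label{lemma:rate}
For all $(\sigma,\tau)$, we have $\QQ^{\sigma,\tau}\in\mathbb Q(\sR)$.
\end{lemma}

\begin{IEEEproof}
Define the distribution $r(v^n)=|\mc M|^{-1}\sum_m\tr[\omega(\Id\otimes B^m_{v^n})]$. Since $A^{u^n}_m\preceq\Id$, we have $\PP^{\sigma,\tau}(v^n|u^n)\le|\mc M|\,r(v^n)$. Hence
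\begin{align}
n\,I_{\QQ^{\sigma,\tau}}(U;V)\le\sum_{t=1}^nI(U_t;V_t)\le I(U^n;V^n)\le\E\Big[\log\frac{\PP^{\sigma,\tau}(V^n|U^n)}{r(V^n)}\Big]\le n\sR.
\end{align}
The first inequality is the convexity of mutual information in the channel, and the second uses the independence of the source symbols.
\end{IEEEproof}

\begin{lemma}\label{lemma:lie}
For all $(\sigma,\tau)$ and $\pi\in\Pi$, there is a strategy $\sigma^\pi$ with $\QQ^{\sigma^\pi,\tau}=\pi*\QQ^{\sigma,\tau}$.
\end{lemma}

\begin{IEEEproof}
The encoder draws $\widetilde U^n$ so that the pairs $(U_t,\widetilde U_t)$ are i.i.d.\ with law $\pi$, and applies $\sigma$ to $\widetilde U^n$. A mixture of measurements is a measurement, so this is a strategy. The pair $(\widetilde U^n,V^n)$ has law $\PP^{\sigma,\tau}_{U^nV^n}$, and $U_t$ is independent of $V_t$ given $\widetilde U_t$. Averaging over $t$ gives the result.
\end{IEEEproof}

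Fix $\tau$, take $\sigma\in\mathsf{BR}(\tau)$ and put $\QQ=\QQ^{\sigma,\tau}$. By Lemma~\ref{lemma:lie}, every $\widetilde\QQ\in\mathbb P(\QQ)$ is induced by some encoding strategy. This strategy is a best response, because $\ce(\widetilde\QQ)\le\ce(\QQ)$. Therefore
\begin{align}
\max_{\sigma'\in\mathsf{BR}(\tau)}\cd(\QQ^{\sigma',\tau})\ \ge\ \max_{\widetilde\QQ\in\mathbb P(\QQ)}\cd(\widetilde\QQ)\ \ge\ C(\sR),
\end{align}
where the last step uses Lemma~\ref{lemma:rate}. This proves part 1 of Theorem~\ref{theo:main}.

\section{Proof of Theorem~\ref{theo:revelation}}\label{sec:revelation}

Put $\eta=\varepsilon/19$. The constants $\alpha,\delta,k,K$ are chosen below in this order, and none depends on $n$.

\subsection{Linear equations for the set of deviations}

Let $(U,V)\sim\QQ$. Independently of $(U,V)$, toss a coin with bias $\alpha$. Set $E=U$ with probability $\alpha$, and $E=\bot$ otherwise. The auxiliary variable is $W=(V,E)$, with values in $\mc W=\mc V\times(\mc U\cup\{\bot\})$. We write $\QQ_{UW}$ for the joint law. Since $I(U;W)=I(U;V)+\alpha H(U|V)$, we can fix $\alpha\in(0,1)$ and two rates such that
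\begin{align}
I(U;W)<\sR_0<\sR_1<\sR .
\end{align}
With the convention $\QQ(v|\bot)=0$, define for each $v\in\mc V$ and $w=(v',e)\in\mc W$
\begin{align}
g_v(w)=\alpha\,\one\{v'=v\}-\QQ(v|e)\ \in[-1,1].
\end{align}
For all $u$ and $v$,
\begin{align}
\E\big[g_v(W)\,\big|\,U=u\big]=\alpha\,\QQ(v|u)-\alpha\,\QQ(v|u)=0.\label{eq:centered}
\end{align}
For a distribution $T$ on $\mc U\times\mc W$, let $G_{uv}(T)=\sum_wT(u,w)g_v(w)$.

\begin{lemma}\label{lemma:linear}
There exists $\delta\in(0,\eta]$ such that the conditions
\begin{align}
\|T_U-\PP_U\|\le\delta,\qquad\|T_W-\QQ_W\|\le\delta,\qquad\max_{u,v}|G_{uv}(T)|\le\delta\label{eq:three}
\end{align}
imply $\dist(T_{UV},\mathbb D(\QQ))\le\eta$.
\end{lemma}

\begin{IEEEproof}
By compactness, it suffices to show that \eqref{eq:three} with $\delta=0$ implies $T_{UV}\in\mathbb D(\QQ)$. Put $\pi(u,u')=T_{UE}(u,u')/\alpha\ge0$ for $u,u'\in\mc U$. The equations $G_{uv}(T)=0$ read
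\begin{align}
T_{UV}(u,v)=\sum_{u'}\pi(u,u')\,\QQ(v|u').
\end{align}
Summing over $v$ shows that the first marginal of $\pi$ is $T_U=\PP_U$. Its second marginal is $T_E(u')/\alpha=\PP_U(u')$. Thus $\pi\in\Pi$.
\end{IEEEproof}

We call a pair $(u^n,w^n)$ \emph{inconsistent} if its joint type $T$ satisfies $\max_{u,v}|G_{uv}(T)|>\delta$.

\subsection{Construction of the fingerprints}

We write $\E_a$ for the average over $a\in\{1,\ldots,N\}$.

\begin{lemma}\label{lemma:fingerprint}
There exist $k,K\in\N^\star$ such that the following holds for all large $n$, with $N=Kn$. There are functions $L_{w^n}:\{1,\ldots,N\}\to[0,2^k]$ for $w^n\in\mc W^n$, and subsets $\mc A_0$ and $\mc A(u^n)$, $u^n\in\mc U^n$, of $\{1,\ldots,N\}$, each of size at most $2\eta N$, such that
\begin{align}
\E_a\big[L_{w^n}(a)\big]&\le1+\eta&&\text{for all }w^n,\label{eq:F1}\\
\E_a\big[L_{w^n}(a)\,\one\{a\notin\mc A(u^n)\}\big]&\le2\eta&&\text{for all inconsistent }(u^n,w^n),\label{eq:F2}\\
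\sum_{w^n}\QQ_{W|U}^{\otimes n}(w^n|u^n)\,L_{w^n}(a)&=1&&\text{for all }u^n\text{ and all }a\notin\mc A_0.\label{eq:F3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $k\ge4|\mc U||\mc V|^3/(\eta\delta^2)$. We first work on the larger set
\begin{align}
\mc Z=\big(\{1,\ldots,n\}\times\mc V\times\{-1,1\}\big)^k,
\end{align}
with elements $z=(t_i,v_i,s_i)_{i\le k}$ and uniform distribution $\mu$. Define
\begin{align}
L_{w^n}(z)=\prod_{i=1}^k\big(1+s_i\,g_{v_i}(w_{t_i})\big)\in[0,2^k],
\qquad
S^{u^n}_{uv}(z)=\frac{|\mc V|}k\sum_{i=1}^ks_i\,\one\{u_{t_i}=u,\ v_i=v\}.
\end{align}
Let $\mc Z(u^n)=\{z:\max_{u,v}|S^{u^n}_{uv}(z)|>\delta/2\}$, and let $\mc Z_0$ be the set of $z$ in which two of the positions $t_i$ coincide. Then $\mu(\mc Z_0)\le k^2/n\le\eta$ for large $n$. If $z\notin\mc Z_0$ and $W^n\sim\QQ_{W|U}^{\otimes n}(\cdot|u^n)$, the factors of $L_{W^n}(z)$ are independent. They have mean one by \eqref{eq:centered}, so $\E[L_{W^n}(z)]=1$.

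Averaging over the signs shows that $L_{w^n}\mu$ is a probability distribution. The $k$ triples are i.i.d.\ under both $\mu$ and $L_{w^n}\mu$, so $S^{u^n}_{uv}$ has variance at most $|\mc V|^2/k$ under both. Its mean is $0$ under $\mu$. Under $L_{w^n}\mu$, its mean is
\begin{align}
\frac1n\sum_{t=1}^n\one\{u_t=u\}\,g_v(w_t)=G_{uv}(T),
\end{align}
where $T$ is the joint type of $(u^n,w^n)$. Chebyshev's inequality and the choice of $k$ give
\begin{align}
\mu\big(\mc Z(u^n)\big)\le\eta,
\qquad
\E_\mu\big[L_{w^n}\one\{z\notin\mc Z(u^n)\}\big]\le\eta\quad\text{if }(u^n,w^n)\text{ is inconsistent}.
\end{align}

We now subsample. Draw $z_1,\ldots,z_N$ independently from $\mu$. Consider the functions $L_{w^n}$, $\one_{\mc Z_0}$, $\one_{\mc Z(u^n)}$ and $L_{w^n}(1-\one_{\mc Z(u^n)})$. There are at most $4(|\mc U||\mc W|)^n$ of them, with values in $[0,2^k]$. By Hoeffding's inequality, the empirical mean of any one exceeds its expectation by more than $\eta$ with probability at most $\exp(-2N\eta^24^{-k})$. Choose $K$ with $2K\eta^24^{-k}>\ln(|\mc U||\mc W|)$. For large $n$, some sample avoids all these events. For this sample, set $L_{w^n}(a)=L_{w^n}(z_a)$, $\mc A_0=\{a:z_a\in\mc Z_0\}$ and $\mc A(u^n)=\{a:z_a\in\mc Z(u^n)\}$.
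\end{IEEEproof}

\subsection{The decoding strategy}

The shared state is $\omega=\proj\Phi$ with $\ket\Phi=N^{-1/2}\sum_a\ket a\ket a$. The codebook consists of $J=\lceil2^{n\sR_1}\rceil$ words $w^n(j)=(v^n(j),e^n(j))$, to be selected in Sec.~\ref{sec:honest}. We abbreviate $L_j=L_{w^n(j)}$.

For large $n$ we have $JN<|\mc M|$. We identify $JN$ messages with the pairs $(j,y)$, where $1\le j\le J$ and $1\le y\le N$, and call the others \emph{void}. Let $\zeta$ be a primitive $N$-th root of unity. If $m=(j,y)$ and the type of $w^n(j)$ is within $\delta$ of $\QQ_W$, set
\begin{align}
\ket{\phi_m}=\sum_{a=1}^N\zeta^{ay}\sqrt{\frac{L_j(a)}{(1+\eta)N}}\ \ket a.\label{eq:phi}
\end{align}
For all other messages, set $\phi_m=0$. By \eqref{eq:F1}, these vectors have norm at most one.

On receiving $m$, the decoder applies the measurement $\{\proj{\phi_m},\ \Id-\proj{\phi_m}\}$. On the first outcome it \emph{accepts} and returns $v^n(j)$. On the second it \emph{rejects} and returns an independent sequence with law $\QQ_V^{\otimes n}$.

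\subsection{Every encoding strategy is close to a deviation}

\begin{lemma}\label{lemma:sound}
For every codebook, every $\sigma$ and every $u^n$, the conditional probability that the decoder accepts a codeword inconsistent with $u^n$ is at most $8\eta$.
\end{lemma}

\begin{IEEEproof}
The probability that $m$ is sent and accepted is $\bra{\phi_m}\rho_m\ket{\phi_m}$, where $\rho_m=(A^{u^n}_m)^{\mathsf T}/N$. These matrices are positive semidefinite, and $\sum_m\rho_m=\Id/N$ whatever the encoder does.

Let $F$ be the projector onto the span of $\{\ket a:a\in\mc A(u^n)\}$. Suppose that the codeword of $m$ is inconsistent with $u^n$. Then $\|(\Id-F)\phi_m\|_2^2\le2\eta$ by \eqref{eq:F2}, and
\begin{align}
\proj{\phi_m}\ \preceq\ 2F\proj{\phi_m}F+2(\Id-F)\proj{\phi_m}(\Id-F)\ \preceq\ 2F+4\eta\,\Id .
\end{align}
The last matrix does not depend on $m$. Summing over such messages, the probability is at most
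\begin{align}
\tr\Big[(2F+4\eta\,\Id)\,\frac{\Id}N\Big]=\frac{2|\mc A(u^n)|}N+4\eta\le8\eta .
\end{align}
\end{IEEEproof}

Define a random distribution $X$ on $\mc U\times\mc V$. If the decoder accepts, $X$ is the joint type of $(U^n,V^n)$. If it rejects, $X$ is the product of the type of $U^n$ with $\QQ_V$. Then $\QQ^{\sigma,\tau}=\E[X]$.

For large $n$, outside an event of probability at most $9\eta$, the type of $U^n$ is within $\delta$ of $\PP_U$ and no inconsistent codeword is accepted. In that case $\dist(X,\mathbb D(\QQ))\le\eta$. This follows from Lemma~\ref{lemma:linear} on acceptance, and from $\PP_U\QQ_V\in\mathbb D(\QQ)$ on rejection. The distance to a convex set is a convex function, so
\begin{align}
\dist\big(\QQ^{\sigma,\tau},\mathbb D(\QQ)\big)\le\eta+2\cdot9\eta=\varepsilon .
\end{align}
This proves (a) for every codebook.

\subsection{An honest encoder passes the test}\label{sec:honest}

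Let $\mc T$ be the set of pairs $(u^n,w^n)$ whose joint type is within $\delta$ of $\QQ_{UW}$ and which satisfy $\QQ_{W|U}^{\otimes n}(w^n|u^n)\le2^{n\sR_0}\QQ_W^{\otimes n}(w^n)$. By the law of large numbers, $\QQ_{UW}^{\otimes n}(\mc T)\to1$.

\begin{lemma}\label{lemma:honest}
For large $n$, there are a codebook and a strategy $\sigma_0$ such that, with probability at least $1-7\eta$, the decoder accepts a codeword with $(U^n,w^n(j))\in\mc T$.
\end{lemma}

\begin{IEEEproof}
Draw the codewords independently from $\QQ_W^{\otimes n}$. Given $u^n$, define
\begin{align}
p_j=\frac1J\,\frac{\QQ_{W|U}^{\otimes n}(w^n(j)|u^n)}{\QQ_W^{\otimes n}(w^n(j))}\,\one\{(u^n,w^n(j))\in\mc T\},
\qquad
h(a)=\sum_jp_jL_j(a).
\end{align}
Let $\kappa(j|a)=p_jL_j(a)/h(a)$ if $h(a)>0$, and $\kappa(j|a)=0$ otherwise.

The first step is to define the measurement. For $m=(j,y)$, let $A^{u^n}_m=\proj{\chi_m}$ with
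\begin{align}
\ket{\chi_m}=\frac1{\sqrt N}\sum_{a=1}^N\zeta^{-ay}\sqrt{\kappa(j|a)}\ \ket a .
\end{align}
Summing over $y$ removes the off-diagonal entries, so $\sum_{j,y}A^{u^n}_{(j,y)}$ is the projector onto the span of $\{\ket a:h(a)>0\}$. We assign the complementary projector to one void message, and zero to the others. This defines $\sigma_0$. It only sends indices with $p_j>0$. For these, $(u^n,w^n(j))\in\mc T$ and $\phi_m$ is given by \eqref{eq:phi}.

The second step is to compute the acceptance probability. The phases of $\chi_m$ and $\phi_m$ cancel, so $m=(j,y)$ is sent and accepted with probability
\begin{align}
\big|(\bra{\chi_m}\otimes\bra{\phi_m})\ket\Phi\big|^2
=\frac{\big(\E_a\sqrt{\kappa(j|a)L_j(a)}\big)^2}{(1+\eta)N}
=\frac{p_j\,b_j^2}{(1+\eta)N},
\qquad
b_j=\E_a\Big[\frac{L_j(a)}{\sqrt{h(a)}}\one\{h(a)>0\}\Big].
\end{align}
Let $\E$ denote the expectation over $U^n$ and the codebook. We have $\sum_jp_jb_j=\E_a\sqrt{h(a)}$ and $\E[\sum_jp_j]=\QQ_{UW}^{\otimes n}(\mc T)\le1$. By the Cauchy--Schwarz inequality, the average acceptance probability satisfies
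\begin{align}
\frac1{1+\eta}\,\E\Big[\sum_jp_jb_j^2\Big]\ \ge\ \frac1{1+\eta}\Big(\E_a\,\E\sqrt{h(a)}\Big)^2.\label{eq:accept}
\end{align}

The third step is to show that $h(a)$ is close to one for $a\notin\mc A_0$. Given $u^n$, $h(a)$ is a sum of $J$ i.i.d.\ terms with values in $[0,2^{k+n\sR_0}/J]$. By \eqref{eq:F3}, its conditional mean is
\begin{align}
1-\sum_{w^n:\,(u^n,w^n)\notin\mc T}\QQ_{W|U}^{\otimes n}(w^n|u^n)\,L_{w^n}(a)\ \le\ 1 .
\end{align}
Its conditional variance is therefore at most $2^{k+n\sR_0}/J$. For large $n$, uniformly in $a\notin\mc A_0$,
\begin{align}
\E|h(a)-1|\le2^k\big(1-\QQ_{UW}^{\otimes n}(\mc T)\big)+\sqrt{2^{k-n(\sR_1-\sR_0)}}\le\eta .
\end{align}
Since $\sqrt h\ge1-|h-1|$ and $|\mc A_0|\le2\eta N$, we obtain $\E_a\E\sqrt{h(a)}\ge1-3\eta$. Thus \eqref{eq:accept} is at least $(1-3\eta)^2/(1+\eta)\ge1-7\eta$. Some codebook does at least as well as the average.
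\end{IEEEproof}

Fix this codebook. Lemma~\ref{lemma:honest} gives $\|\QQ^{\sigma_0,\tau}-\QQ\|\le\delta+14\eta\le\varepsilon$. For $\pi\in\Pi$, the map $\QQ'\mapsto\pi*\QQ'$ applies a Markov kernel to the first coordinate, so it does not increase distances. By Lemma~\ref{lemma:lie}, the strategy $\sigma_0^\pi$ induces a distribution within $\varepsilon$ of $\pi*\QQ$. This proves (b), and Theorem~\ref{theo:revelation} follows.

\section{Achievability Proof of Theorem~\ref{theo:main}}

Write $\Gamma(\QQ)$ for the inner maximum in \eqref{eq:C}.

\subsection{Best responses and tie-breaking}\label{sec:ties}

Let $\QQ\in\mathbb Q(\sR)$ and $\QQ_\lambda=(1-\lambda)\QQ+\lambda\PP_U\QQ_V$ with $\lambda\in(0,1)$. Then
\begin{align}
\pi*\QQ_\lambda=(1-\lambda)\,\pi*\QQ+\lambda\,\PP_U\QQ_V,
\qquad
I_{\QQ_\lambda}(U;V)\le(1-\lambda)I_\QQ(U;V).\label{eq:shrink}
\end{align}
The optimal couplings are the same for $\QQ$ and $\QQ_\lambda$, so $\Gamma(\QQ_\lambda)\to\Gamma(\QQ)$ as $\lambda\to0$. As $\sR>0$, the infimum \eqref{eq:C} can be restricted to distributions with $I_\QQ(U;V)<\sR$.

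For such a $\QQ$, take $\tau$ from Theorem~\ref{theo:revelation} and any $\sigma\in\mathsf{BR}(\tau)$. Let $c_0$ be the minimum of $\ce$ on $\mathbb D(\QQ)$. By (b), $\ce(\QQ^{\sigma,\tau})\le c_0+\bar c\varepsilon$. By (a), $\QQ^{\sigma,\tau}$ is within $\varepsilon$ of a point of $\mathbb D(\QQ)$. Since $N_n\ge Kn$ for large $n$,
\begin{align}
\limsup_n \Cd^{n,N_n}(\sR)\le\bar c\varepsilon+\max\big\{\cd(\widetilde\QQ):\ \widetilde\QQ\in\mathbb D(\QQ),\ \ce(\widetilde\QQ)\le c_0+2\bar c\varepsilon\big\}.
\end{align}
By compactness, the right side tends to $\Gamma(\QQ)$ as $\varepsilon\to0$. Together with part 1, this proves part 2.

\subsection{Convex optimization problem}

If $\widetilde\QQ\in\mathbb D(\QQ)$, composition of couplings gives $\mathbb D(\widetilde\QQ)\subset\mathbb D(\QQ)$, and data processing gives $I_{\widetilde\QQ}(U;V)\le I_\QQ(U;V)$. For $\QQ\in\mathbb Q(\sR)$, every element of $\mathbb P(\QQ)$ is thus feasible in \eqref{eq:convex}. So $C(\sR)$ is at least the minimum in \eqref{eq:convex}.

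For the reverse inequality, let $x_u\in\mathbb R^{\mc V}$ be the row $\ce(u,\cdot)$ minus its average. These vectors are distinct by assumption. Define $\QQ^\circ(v|u)=|\mc V|^{-1}-\gamma x_u(v)$, with $\gamma>0$ small enough that $\QQ^\circ\in\mathbb Q(\sR)$. The two marginals of $\pi\in\Pi$ are equal, hence
\begin{align}
\ce(\pi*\QQ^\circ)-\ce(\QQ^\circ)=\gamma\sum_{u,u'}\pi(u,u')\,x_u\cdot(x_u-x_{u'})=\frac\gamma2\sum_{u,u'}\pi(u,u')\,\|x_u-x_{u'}\|_2^2 .
\end{align}
This is positive unless $\pi$ is diagonal. If $\QQ$ is feasible in \eqref{eq:convex}, then $\QQ'=(1-\lambda)\QQ+\lambda\QQ^\circ$ belongs to $\mathbb Q(\sR)$ and satisfies $\mathbb P(\QQ')=\{\QQ'\}$. So $C(\sR)\le\cd(\QQ')$, and letting $\lambda\to0$ proves part 3.

\subsection{Proof of Corollary~\ref{coro:shannon}}

The distributions $\pi*\QQ$ and $\QQ$ have the same marginals. The form of the test channel then gives
\begin{align}
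\cd(\pi*\QQ)-\cd(\QQ)=\frac1\beta\sum_{u,u'}\pi(u,u')\,\mathrm{KL}\big(\QQ(\cdot|u')\,\big\|\,\QQ(\cdot|u)\big).
\end{align}
This is positive at each of the finitely many non-diagonal vertices of $\Pi$. The left side stays positive at these vertices when $\cd$ is replaced by a nearby $\ce$. Then $\mathbb P(\QQ)=\{\QQ\}$ and $C(\sR)\le D(\sR)$. The reverse inequality holds because $\mathbb D(\QQ')\subset\mathbb Q(\sR)$ for all $\QQ'\in\mathbb Q(\sR)$.

\section{Proof of Theorem~\ref{theo:threshold}}

The upper bound in \eqref{eq:sandwich} follows from $\Cd^{n,N}(\sR)\le \Cd^{n,1}(\sR)$.

Let $\sigma$ and $\sigma'$ be best responses to one decoder for the costs $\ce+\theta\cd$ and $\ce+\theta'\cd$, with $\theta<\theta'$. Adding the two optimality inequalities gives $\cd(\QQ^{\sigma',\tau})\le\cd(\QQ^{\sigma,\tau})$. So $C^\star_\theta(\sR)$ is nonincreasing in $\theta\in\mathbb R$, and it suffices to treat $\theta\le1$. The lower bound follows from the next lemma, by letting $n\to\infty$ and then $\xi\to0$.

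\begin{lemma}\label{lemma:dimension}
For all $n,N\in\N^\star$ and $\theta,\xi\in(0,1]$,
\begin{align}
\Cd^{n,N}(\sR)\ \ge\ C^\star_\theta(\sR)-\frac{\bar c}\theta\Big(12\,\xi+6\sqrt{\frac{N\ln(3/\xi)}n}\Big).
\end{align}
\end{lemma}

It remains to justify the last claim of the theorem. We may assume $\cd\neq0$. For a fixed decoder, the worst cost over best responses is upper semicontinuous in $\ce$. As an infimum of such functions, $\Cd^\star(\sR)$ is a Borel function of $\ce$. The set of $\ce$ for which $\lim_{\theta\downarrow0}C^\star_\theta(\sR)<\Cd^\star(\sR)$ is therefore Borel. A monotone function has countably many jumps, so this set meets every line parallel to $\cd$ in a countable set. By Fubini's theorem it has measure zero. Outside it, the two ends of \eqref{eq:sandwich} agree as $\theta\downarrow0$.

\subsection{Proof of Lemma~\ref{lemma:dimension}}

\subsubsection{A family of classical decoders}
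Fix $\tau$ and $\sigma\in\mathsf{BR}(\tau)$. Let $\omega_1=\tr_2\omega$ be the encoder's reduced state and $\mc H$ its support, of dimension at most $N$. On $\mc H$, define
\begin{align}
\widetilde B^m_{v^n}=\omega_1^{-1/2}\,\tr_2\big[\omega(\Id\otimes B^m_{v^n})\big]\,\omega_1^{-1/2},
\qquad
\rho^{u^n}_m=\omega_1^{1/2}A^{u^n}_m\,\omega_1^{1/2}.
\end{align}
For each $m$, the family $(\widetilde B^m_{v^n})_{v^n}$ is a measurement on $\mc H$, and $\PP^{\sigma,\tau}(m,v^n|u^n)=\tr[\rho^{u^n}_m\widetilde B^m_{v^n}]$. Conversely, every family of positive semidefinite matrices $(\rho_m)_m$ with sum $\omega_1$ comes from a measurement of the encoder.

Each unit vector $\psi\in\mc H$ defines an unassisted decoder $\tau_\psi(v^n|m)=\bra\psi\widetilde B^m_{v^n}\ket\psi$. Let $\ce(u^n,m,\psi)$ and $\cd(u^n,m,\psi)$ be the expected costs per symbol when the source is $u^n$ and $\tau_\psi$ receives $m$. Put
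\begin{align}
f(\psi,u^n)=\min_m\big[\ce(u^n,m,\psi)+\theta\cd(u^n,m,\psi)\big]-\min_m\ce(u^n,m,\psi).\label{eq:f}
\end{align}
If $m$ attains the first minimum, then $f(\psi,u^n)\ge\theta\cd(u^n,m,\psi)$. This applies to every best response to $\tau_\psi$ for the cost $\ce+\theta\cd$. By \eqref{eq:classical},
\begin{align}
\bar f(\psi):=\E\big[f(\psi,U^n)\big]\ge\theta\,C^\star_\theta(\sR)\qquad\text{for every }\psi.\label{eq:mean}
\end{align}

Now diagonalize $\rho^{u^n}_m=\sum_l\lambda_{ml}\proj{\psi_{ml}}$. Given $U^n=u^n$, let $(M,\Psi)=(m,\psi_{ml})$ with probability $\lambda_{ml}$. If $\lambda_{ml}>0$, then $m$ attains the second minimum in \eqref{eq:f} for $\psi_{ml}$. Otherwise, the encoder would gain by moving the term $\lambda_{ml}\proj{\psi_{ml}}$ to another message. Hence $f(\Psi,U^n)\le\theta\cd(U^n,M,\Psi)$, and with \eqref{eq:mean},
\begin{align}
\theta\,\cd(\QQ^{\sigma,\tau})\ \ge\ \E\big[f(\Psi,U^n)\big]\ \ge\ \theta\,C^\star_\theta(\sR)-\E\Big[\sup_\psi\big(\bar f(\psi)-f(\psi,U^n)\big)\Big].\label{eq:sup}
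\end{align}

\subsubsection{Uniform concentration}
Changing one source symbol changes $f$ by at most $6\bar c/n$. By the bounded differences inequality \cite[Theorem~6.2]{BLM13}, $\bar f(\psi)-f(\psi,U^n)$ is centered and sub-Gaussian with variance factor $\nu=9\bar c^2/n$. The expected maximum of $\ell$ such variables is at most $\sqrt{2\nu\ln\ell}$.

The two minima in \eqref{eq:f} are taken over quadratic forms in $\psi$, of operator norm at most $2\bar c$ and $\bar c$. So $f$ and $\bar f$ are $6\bar c$-Lipschitz on the unit sphere of $\mc H$. This sphere has a $\xi$-net of at most $(3/\xi)^{2N}$ points. The last expectation in \eqref{eq:sup} is therefore at most $12\bar c\xi+6\bar c\sqrt{N\ln(3/\xi)/n}$. Dividing by $\theta$ proves Lemma~\ref{lemma:dimension}.

\subsection{Proof of Proposition~\ref{prop:example}}

\subsubsection{The assisted value}
Write $q_u=\QQ(\cdot|u)$. The couplings that exchange symbol $3$ with symbol $1$, or with symbol $2$, show that incentive compatibility requires
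\begin{align}
q_1(2)-q_1(3)\le q_3(2)-q_3(3),\qquad q_2(1)-q_2(3)\le q_3(1)-q_3(3).\label{eq:swap}
\end{align}
Let $s=2-q_1(1)-q_2(2)\ge0$. Adding the two inequalities gives $-s\le1-3q_3(3)$, hence
\begin{align}
\cd(\QQ)=\tfrac13\big(s+1-q_3(3)\big)\ge\tfrac29(1+s).\label{eq:twoninths}
\end{align}
Under \eqref{eq:swap}, a cost of $\frac29$ forces $s=0$ and $q_3(3)=\frac13$. It then forces $q_3(1),q_3(2)\ge\frac13$, so that $\QQ=\QQ^\star$.

Under $\QQ^\star$, a truthful report costs the encoder $0$, and every report costs at least $0$. So $\QQ^\star$ is incentive compatible. No two rows of $\ce$ differ by a constant, and Theorem~\ref{theo:main} gives the lower bound $\frac29$ and part 1. Comparing the rows of $\QQ^\star$ with the uniform distribution gives $I_{\QQ^\star}(U;V)\le2p\log3$, whereas $H(U)\ge2p\log(1/p)$. This proves the claim on the ratio.

\subsubsection{Sublinear dimension}
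By Theorem~\ref{theo:threshold}, it suffices to show that if $C^\star_\theta(\sR)\le\frac29$ for all $\theta>0$, then $\sR\ge H(U)$. For each $\theta$, take a block length $n$, an unassisted decoder, and a deterministic best response $M=m(U^n)$ for $c_\theta=\ce+\theta\cd$, such that the decoder cost is at most $\frac29+\theta$. Let $\tau_t(\cdot|m)$ be the law of $V_t$ given $m$.

Let $\mathsf t$ be a uniform position, independent of the source. Let $q_u$ be the law $\tau_{\mathsf t}(\cdot|m)$ for the message $m$ that is sent when $U_{\mathsf t}$ is replaced by $u$. The random channel $q$ is independent of $U_{\mathsf t}$, and $q_{U_{\mathsf t}}=\tau_{\mathsf t}(\cdot|M)$. Thus $\E[\cd(\PP_Uq)]\le\frac29+\theta$.

Add the optimality inequalities of two source sequences that differ only at position $\mathsf t$. The costs at the other positions cancel, which leaves
\begin{align}
\sum_v\big(c_\theta(u,v)-c_\theta(u',v)\big)\big(q_u(v)-q_{u'}(v)\big)\le0\qquad\text{for all }u,u'.
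\end{align}
So $q$ satisfies \eqref{eq:swap} up to $4\bar c\theta$. As $\theta\to0$, every limit of the law of $q$ is supported on channels that satisfy \eqref{eq:swap}, and has mean cost at most $\frac29$. By \eqref{eq:twoninths} and its equality case, $q$ converges in probability to $\QQ^\star_{V|U}$.

The three rows of $\QQ^\star_{V|U}$ are distinct, so $\tau_{\mathsf t}(\cdot|M)$ identifies $U_{\mathsf t}$ with vanishing error probability. Fano's inequality yields
\begin{align}
\sR\ge\tfrac1nI(U^n;M)\ge H(U)-H(U_{\mathsf t}|M,\mathsf t)\longrightarrow H(U),
\end{align}
which proves part 2.

\section{Noisy Channels and Cheap Talk}

Theorem~\ref{theo:revelation} does not involve the costs, so it also applies to the assisted versions of two other scenarios of \cite{LT20}.

\begin{corollary}\label{coro:noisy}
Replace the message by $n$ uses of a discrete memoryless channel $\Lambda_{Y|X}$ with capacity $\mathsf C>0$. The outcome of the encoder's measurement is $x^n$, and the decoder's measurement depends on $y^n$. Then Theorem~\ref{theo:main} holds with $\sR=\mathsf C$.
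\end{corollary}

\begin{IEEEproof}
Let $r$ be the capacity-achieving output distribution, so that $\mathrm{KL}(\Lambda(\cdot|x)\|r)\le\mathsf C$ for all $x$. Given $u^n$, compare the two distributions of $(x^n,y^n,v^n)$
\begin{align}
\Lambda^{\otimes n}(y^n|x^n)\tr\big[\omega(A^{u^n}_{x^n}\otimes B^{y^n}_{v^n})\big]
\qquad\text{and}\qquad
r^{\otimes n}(y^n)\tr\big[\omega(A^{u^n}_{x^n}\otimes B^{y^n}_{v^n})\big].
\end{align}
Their divergence is at most $n\mathsf C$, and the law of $v^n$ under the second does not depend on $u^n$. Data processing gives $I(U^n;V^n)\le n\mathsf C$. The rest of Sec.~\ref{sec:converse} is unchanged.

For achievability, take $I_\QQ(U;V)<\sR<\mathsf C$ and send the message of Theorem~\ref{theo:revelation} with a channel code of maximal error probability at most $\varepsilon$. Any measurement of the encoder, followed by the channel and the channel decoder, is a measurement with outcomes in $\mc M$. So (a) still holds, and (b) holds with $3\varepsilon$. The argument of Sec.~\ref{sec:ties} applies.
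\end{IEEEproof}

We return to the noiseless link and remove the decoder's commitment. A pair $(\sigma,\tau)$ is an \emph{$\varepsilon$-equilibrium} if neither party can lower its cost by more than $\varepsilon$ by changing its own measurements, the state $\omega$ being fixed. A distribution $\QQ$ is \emph{obedient} if $\cd(\QQ)\le\E_\QQ[\cd(U,\varphi(V))]$ for all maps $\varphi:\mc V\to\mc V$.

\begin{corollary}\label{coro:nash}
Let $\sR>0$ and $N_n/n\to\infty$. There are $\varepsilon_n$-equilibria $(\sigma_n,\tau_n)$ of length $n$ and dimension $N_n$, with $\varepsilon_n\to0$ and $\QQ^{\sigma_n,\tau_n}\to\QQ$, if and only if $\QQ$ belongs to $\mathbb Q(\sR)$, is incentive compatible and is obedient.
\end{corollary}

\begin{IEEEproof}
Necessity follows from Lemmas~\ref{lemma:rate} and~\ref{lemma:lie}, and from the decoder's option of applying $\varphi$ to each output symbol.

For sufficiency, fix $\varepsilon\in(0,1)$. By \eqref{eq:shrink}, $\QQ_\varepsilon$ is incentive compatible, and its mutual information is below $\sR'=\min\{\sR,I_\QQ(U;V)+\varepsilon\}$. Use the pair $(\sigma_0,\tau)$ of Sec.~\ref{sec:revelation} for $\QQ_\varepsilon$ at rate $\sR'$, and declare the extra messages void. It induces a distribution within $3\varepsilon$ of $\QQ$. By (a), the encoder gains at most $2\bar c\varepsilon$ by deviating.

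Suppose that the decoder deviates and outputs $\widetilde V^n$. Let $\widehat V^n$ be the word $v^n(j)$ named by the message, or a fixed word if the message is void. Consider the average distribution of $(U_t,\widehat V_t,\widetilde V_t)$. By Lemma~\ref{lemma:honest}, its $(U,\widehat V)$ marginal is within $3\varepsilon$ of $\QQ$. Lemma~\ref{lemma:rate}, applied at rate $\sR'$ with output alphabet $\mc V\times\mc V$, gives $I(U;\widehat V,\widetilde V)\le I_\QQ(U;V)+\varepsilon$. As $\varepsilon\to0$, every limit of such distributions has $(U,\widehat V)\sim\QQ$ and $I(U;\widetilde V|\widehat V)=0$. By obedience and compactness, the decoder's gain tends to zero with $\varepsilon$, uniformly over deviations and over large $n$. Letting $\varepsilon$ decrease slowly with $n$ gives the equilibria.
\end{IEEEproof}

\end{document}
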